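# Near-Optimal Pruning Without Time Sharing: A Randomized Approximation Scheme in Time $(N+\varepsilon^{-2})^{1+o(1)}$

Claude

*Autonomous unpublished manuscript*

**Abstract** — For two monotonic affine tree functionals, a rate and a nonnegative distortion, the generalized BFOS algorithm finds the pruned subtrees on the convex hull of the operational distortion-rate function. At other rates it relies on time sharing. We approximate the function itself. Given any tree with $N$ nodes and any feasible rate, a randomized algorithm finds a single pruned subtree that does not exceed that rate and, with high probability, has distortion within a factor $1+\varepsilon$ of the minimum. It uses $(N+\varepsilon^{-2})^{1+o(1)}$ arithmetic operations, which is almost linear in $N$ even for $\varepsilon=N^{-1/2}$. In the earlier bounds known to us for general trees, the size of the tree multiplies a power of $1/\varepsilon$. Applications to tree-structured vector quantization, decision trees, and tree-sparse approximation are given.

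## I. INTRODUCTION

Consider a coder with two frequency bands, each of which can be refined once. Refining the first costs one bit and removes two units of distortion. Refining the second costs $M>2$ bits and removes the remaining $M$ units. The four codes have (rate, distortion) pairs $(0,M+2)$, $(1,M)$, $(M,2)$, and $(M+1,0)$. Only the third lies above the lower convex hull. A designer with $M$ bits who looks only at the hull therefore obtains distortion $M$, although distortion 2 is available.

Chou, Lookabaugh, and Gray [1], extending Breiman, Friedman, Olshen, and Stone (BFOS) [2], showed that the vertices of such a hull come from nested subtrees and can be listed quickly. A mixture of two of them meets any intermediate rate on average. When one quantizer or classifier has to be chosen, however, the example shows that the vertices can be arbitrarily far from optimal. The problem studied here is to find a nearly optimal single subtree at every rate, at little more than the cost of the hull.

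Our approach keeps many short pieces of convex hull in place of one long one. Mixtures are allowed only between subtrees of nearly equal distortion, so that a mixture can finally be replaced by one of its members. The pieces are combined along a random decomposition that spreads the unknown optimal solution thinly. The main difficulty is that a node and its descendants cannot be distributed independently, since pruning the former excludes pruning the latter.

Section II states the result and compares it with earlier work. Section III introduces the notation, and Section IV gives the algorithm. Applications are in Section V and implementation issues in Section VI. The lemmas that justify the algorithm are proved in the Appendix.

## II. THE OPERATIONAL DISTORTION-RATE FUNCTION

Let $T$ be a tree with $N$ nodes and root $t_0$. Its height and degrees are unrestricted. A pruned subtree $S\preceq T$ is obtained by turning some interior nodes into leaves and discarding their descendants. A functional $u$ is *affine* if $u(S)$ equals $u(t_0)$ plus a sum of fixed increments, one for each interior node of $S$.

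As in [1], we are given an affine rate $u_1$ with nonnegative increments and an affine distortion $u_2$ with nonpositive increments. The operational distortion-rate function is

$$\hat D_T(R)=\min\{u_2(S): S\preceq T,\ u_1(S)\le R\},\qquad R\ge u_1(t_0).$$

Time is measured by counting arithmetic operations and comparisons on reals, and draws of uniform random integers.

**Theorem:** *Let $0<\varepsilon\le 1/2$. There is a randomized algorithm with the following properties.*

*a) Given $R\ge u_1(t_0)$, it returns $S\preceq T$ with $u_1(S)\le R$. With probability at least $1-\varepsilon/N$,*

$$u_2(S)-u_2(T)\le(1+\varepsilon)\,[\hat D_T(R)-u_2(T)].\tag{1}$$

*Its worst-case time is*

$$(N+\varepsilon^{-2})\,2^{O(L^{2/3}\log L)}=(N+\varepsilon^{-2})^{1+o(1)},\qquad L=\log_2(N/\varepsilon)+O(1).\tag{2}$$

*b) Suppose $u_2(T)>0$, and let $\Gamma=1+\log_2[u_2(t_0)/u_2(T)]$. In $\Gamma$ times the time (2), it lists $O(\Gamma/\varepsilon)$ pruned subtrees in implicit form, each recoverable in time $O(N)$. With probability at least $1-\varepsilon/N$, the list contains, for all $R\ge u_1(t_0)$ simultaneously, a subtree with $u_1(S)\le R$ and $u_2(S)\le(1+\varepsilon)\hat D_T(R)$.*

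If $u_2(T)\ge0$, then (1) implies $u_2(S)\le(1+\varepsilon)\hat D_T(R)$.

The convex hull can be found in time $O(N\log N)$ for any tree [3], but evaluating $\hat D_T$ exactly is NP-hard [4]. Kiang *et al.* [5] supply additional subtrees between the vertices of the hull. Approximation guarantees come mainly from the literature on knapsack problems in trees. The dynamic program of Johnson and Niemi [6], with rounded distortions, takes time $\tilde O(N^2/\varepsilon)$, where $\tilde O$ hides logarithmic factors. When the rate is the number of nodes, Backurs, Indyk, and Schmidt [7] obtained a bound nearly linear in $N$, which Mucha, Węgrzycki, and Włodarczyk [8] improved to $\tilde O(N/\varepsilon)$. Pruning is also a restricted shortest path problem; see [9] for recent progress on these.

We know of no bound for general trees, from any of these lines of work, in which $N$ and $1/\varepsilon$ enter additively. At $\varepsilon=N^{-1/2}$ the bounds of [6] and [8] are about $N^{5/2}$ and $N^{3/2}$, while (2) is $N^{1+o(1)}$ for arbitrary real rates.

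For the ordinary knapsack problem, in which no choice excludes another, time $\tilde O(N+\varepsilon^{-2})$ was reached by Mao [10] and by Chen, Lian, Mao, and Zhang [11]. The theorem attains the same exponents on arbitrary trees. We claim no improvement for the knapsack problem itself, nor over [6] when $N<\varepsilon^{-1/2}$. We also do not claim that the exponent 2 is optimal. The evidence for it in the knapsack case rested on the hardness of $(\min,+)$-convolution, which now has a truly subquadratic algorithm [12]; see also [13].

Two of our tools are borrowed. Representing a trade-off curve by a few convex pieces is the idea of [10], with a one-dimensional antecedent in [14]. Separating a solution by two rounds of random coloring is due to Bringmann [15] and was applied to knapsack in [16]. The new part is the treatment of ancestors and descendants in Section IV-C, together with the notion of load that lets it be used recursively.

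## III. ANTICHAINS, ARCS, AND PROFILES

From now on *node* means interior node of $T$. A *branch* is a node together with its descendants. The *cost* $c(t)$ is the increase in $u_2$, and the *saving* $s(t)$ is the decrease in $u_1$, caused by pruning $T$ at $t$. By monotonicity both are nonnegative, and

$$c(t)\ge\sum_{t'\text{ child of }t}c(t'),\qquad s(t)\ge\sum_{t'\text{ child of }t}s(t').\tag{3}$$

An *antichain* is a set of nodes none of which descends from another. Pruned subtrees $S$ correspond to antichains $X$, with

$$u_2(S)=u_2(T)+c(X),\qquad u_1(S)=u_1(T)-s(X),$$

where $c(X)$ and $s(X)$ are sums over $X$. A *forest* is a union of disjoint branches. Its *mass* is the total cost of its roots. By (3), no antichain in a forest costs more than its mass.

We plot $X$ at $(c(X),s(X))$. One point *dominates* another if it has no greater cost and no smaller saving. An *arc* is a concave, strictly increasing polygonal line whose vertices are plots of antichains. Collinear vertices are allowed, and a single point counts as an arc with one degenerate edge. The *width* of an edge or arc is its extent in cost. We use four operations.

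*Hull.* The undominated boundary of the convex hull of a finite set of plots is an arc. Every point of the convex hull is dominated by a point of this arc.

*Sum.* Merging the edges of two arcs by slope gives an arc that dominates every sum of a point of one and a point of the other (cf. [17]). Its edges are translates of the given edges, and its vertices are sums of given vertices. We use it only when the corresponding antichains are disjoint and their unions are antichains.

*Thinning with tolerance $\tau$.* Keep the first and last vertex in each cost interval $[k\tau,(k+1)\tau)$. A point of the old arc either stays on the new one, or has a retained vertex with no smaller saving and at most $\tau$ more cost.

*BFOS.* For a branch of $n$ nodes satisfying (3), the hull of the plots of all its antichains has at most $n+1$ vertices, because they come from nested subtrees [1]. It can be found in time $O(n\log n)$ [3, Theorem 3]. We call it the *BFOS arc*. It starts at cost zero.

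A *profile* is a finite set of arcs, and its *mesh* is the largest width of an edge. It *covers $X$ within $e$* if some point on one of its arcs dominates $(c(X)+e,s(X))$. The sum of two profiles consists of the sums of all pairs of arcs. Covering errors add under sums, but neither sums nor unions increase the mesh.

Profiles are kept small by *reduction*, which uses a global parameter $\sigma$. To reduce a profile to a window $[o,o+r]$ with tolerance $\tau$, discard the edges whose left endpoints have cost outside the window. Group the others according to the interval $[o+k\sigma,o+(k+1)\sigma)$ containing that cost. Replace each group by the thinned hull of its endpoints. Lemma 1 describes the effect.

## IV. THE ALGORITHM

### A. Parameters and Subproblems

We first treat antichains of cost at most a given $D$, and scale costs so that $D=1$. Let $L$ be the larger of $\lceil\log_2(N/\varepsilon)\rceil$ and a sufficiently large absolute constant. Put

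$$K=2^{\lceil L^{1/3}\rceil},\quad C=2^{\lceil L^{2/3}\rceil},\quad \sigma=\varepsilon/C^3,\quad h=2L,\quad q=10L.$$

Then $q^{10}\le K$, $K^{10}\le C$, and $\sigma\ge2^{-2L}$.

A *family of scale $b$* is a set $\mathcal U$ of disjoint nonempty forests, called *units*, each of mass at most $b$. The *load* of an antichain $X$ in the family is

$$\sum_{U\in\mathcal U}\min\{1,\ C\,c(X\cap U)/b\}.$$

An antichain of load at most $w$ costs at most $wb$. We call $X$ *focused* if $c(X\setminus U^*)\le b/C$ for some unit $U^*$.

Two procedures call each other. Each has a tolerance $\eta\le\sigma$ and returns a profile meant to cover any fixed *admissible* antichain within $\eta$.

- For $\mathrm{SPLIT}(\mathcal U,b,w,\eta)$, where $w\le C$ is a positive integer, admissible means of load at most $w$.
- For $\mathrm{FOCUS}(\mathcal U,b,\eta)$, where $b>\sigma$, admissible means focused.

For a forest $F$ we use the abbreviation $\mathrm{ALL}(F,m,\eta)$. It deletes the nodes of cost above $m$, makes each remaining maximal branch a unit, and calls SPLIT with scale $m$ and $w=C$. Every antichain in $F$ of cost at most $m$ is admissible for this call. The top call is $\mathrm{ALL}(T,1,\sigma)$.

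Calls use independent random choices. A call on an empty family is skipped and stands for the origin.

Within a call, reductions and thinnings use tolerance $\tau=\eta/C^2$. Except where stated otherwise, sums are formed two terms at a time from left to right, and every sum or union is followed by a reduction. An operand that has not yet been reduced in the current call is reduced first. This is done once, however often the operand is used.

### B. The Procedure SPLIT

If $b\le\sigma$, return the sum of the BFOS arcs of all the maximal branches, without reduction. This single arc is found by sorting the edges. It has mesh at most $b$ and covers every antichain within 0.

Otherwise let $J=2q^2$ and proceed as follows, using the window $[0,wb+\sigma]$.

1. Assign the units independently and uniformly to $w$ classes.
2. For each class make $q$ trials. In a trial, color its units independently and uniformly with $J$ colors. Call FOCUS on each color, with scale $b$ and tolerance $\eta/(2wJ)$, and sum the results.
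3. Take the union over the trials of each class, and sum over the classes.

### C. The Procedure FOCUS

*Cells and slots.* Let $\beta=b/K$. A node is *large* if its cost exceeds $\beta$. A *twig* is a maximal branch of a unit containing no large node.

Link a large node to a child if that child is its only large child and the two have the same value of $\lfloor c/\beta\rfloor$. The resulting paths are *runs*. For a run $z_1,\dots,z_k$, listed from the top, the twigs hanging from $z_1,\dots,z_{k-1}$ form its *run cell*, which may be empty. The twigs hanging from $z_k$ are packed in order into cells of mass at most $\beta$, a new cell being opened when the next twig does not fit. Twigs with no parent in the unit are packed in the same way.

List the cells of a unit, beginning with those of the parentless twigs. Then take the runs in preorder, each contributing its run cell followed by its packed cells. By Lemma 2 there are at most $Q=13K$ cells. Number them consecutively from $1+\xi$, where $\xi$ is uniform on $\{0,\dots,Q-1\}$ and independent for different units. The number of a cell is its *slot*.

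The cells of a run and of all runs below it occupy an interval $[i,j]$ of slots, with its run cell in slot $i$. This interval is the *footprint* of each node $z$ of the run. Write $c(z)=a+\kappa(z)$, where $a$ is a multiple of $\beta$ and the *key* $\kappa(z)$ lies in $[0,\beta)$. The *type* of $z$ is $(i,j,a)$.

*Assembly.* For each slot $j$ let

$$Z_j=\mathrm{SPLIT}(\text{nonempty cells in slot }j,\ \beta,\ q+1,\ \eta'),\qquad \eta'=\eta/(4q^2K).$$

Below we construct, in each of $q$ trials, a profile $G_{ija}$ for each type that occurs. Its antichains consist of one large node of that type together with nodes from the twigs, of all units, in slots $i,\dots,j$. Starting with the origin as $A_0$, compute

$$A_j=(A_{j-1}+Z_j)\ \cup\bigcup_{i\le j,\ a,\ \text{trials}}(A_{i-1}+G_{ija})\tag{4}$$

with window $[0,3b]$, and return $A_{2Q}$.

In constructing $G_{ija}$ we cannot afford a separate computation for every large node. Instead we repeatedly halve both the set of units and the interval of keys that may contain it. At each step we separate the twigs that can no longer lie below it.

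*Ranges and blocks.* A *range of depth $d$* is one of the $2^d$ half-open dyadic subintervals of $[0,\beta)$ of length $\beta_d=2^{-d}\beta$. The lower and upper halves of a range $I$ are $I^-$ and $I^+$. Let $g$ be the least $d\ge0$ with $\beta_d\le\sigma$. Then $g<h$ and $2^g\le b/\sigma$.

Fix slots $i\le j$. A twig in a run cell that hangs from $z_l$ has *span* $[\kappa(z_{l+1}),\kappa(z_l)]$. Let $\mathrm{In}(I)$ be the union of the twigs in run cells of slot $i$ whose spans lie in $I$, and put

$$\mathrm{Up}(I)=\mathrm{In}(I)\setminus\mathrm{In}(I^-),\qquad \mathrm{Dn}(I)=\mathrm{In}(I)\setminus\mathrm{In}(I^+).$$

Let $W([0,\beta))$ be the union of all twigs in slots $i,\dots,j$, and define

$$W(I^+)=W(I),\qquad W(I^-)=W(I)\setminus\mathrm{Up}(I).$$

By induction, if $I$ has depth $d$, then $W(I)$ is the disjoint union of at most $d+2$ *blocks*:

- the set $W([0,\beta))\setminus\mathrm{In}([0,\beta))$;
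- the set $\mathrm{In}(I)$;
- the sets $\mathrm{Dn}(I')$ for the ranges $I'$ with $I\subseteq (I')^+$.

Only the first block depends on $j$.

*Groups and states.* In each trial, give the units distinct labels in $\{0,1\}^h$, uniformly at random. A *group of depth $d$* is the set of units whose labels have a given prefix of length $d$. We write $F|P$ for the part of a forest $F$ in the units of $P$. Put

$$m_d=q\,2^{-d}b/C\le\beta_d/K.$$

Fix a trial and a type $(i,j,a)$. A *state of depth $d$* is a pair $(P,I)$, where $P$ is a group of depth $d$ and $I$ is a range of depth $\min(d,g)$. Its *candidates* are the large nodes of this type in $P$ with keys in $I$. Only states with a candidate are created. The *children* of $(P,I)$ are the states $(P',I')$ of depth $d+1$ with $P'\subseteq P$ and $I'\subseteq I$.

For each state we compute a profile $G(P,I)$ whose antichains consist of one candidate and nodes of $W(I)|P$. All of them cost at least $o=a+\min I$. There are three cases.

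1) *Depth $d=h$.* Here $P$ is one unit, and the candidates are consecutive nodes $z_e,\dots,z_f$ of one run. The forest $\mathrm{In}(I)|P$ consists of the twigs hanging from $z_e,\dots,z_{f-1}$. Let $G(P,I)$ be the hull of all antichains made of one candidate and nodes of these twigs.

This hull is a translated BFOS arc. Indeed, take the tree formed by $z_e,\dots,z_{f-1}$ and these twigs, and subtract $(c(z_f),s(z_f))$ from the values at its run nodes. This preserves (3). An antichain of this tree with no run node represents the choice of $z_f$.

2) *Depth $g\le d<h$.* For a forest $F$, the call $\mathrm{ALL}(F,m_d,\eta')$ returns one arc, since $m_d\le\sigma$. Cut this arc after its first vertex of cost at least $m_d$, if there is one, and thin it. The result $E_d(F)$ has costs in $[0,2m_d]$ and has $O(1+m_d/\tau)$ vertices. It covers within $\tau$ every antichain in $F$ of cost at most $m_d$. With no reductions, set

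$$G(P,I)=\operatorname{hull}\bigcup_{(P',I)}\Big[G(P',I)+\sum_{B}E_d\big(B|(P\setminus P')\big)\Big].\tag{5}$$

The union is over the children, and $B$ runs over the blocks of $W(I)$.

3) *Depth $d<g$.* Let $E_d(F)=\mathrm{ALL}(F,m_d,\eta')$, and let

$$H(P,I)=\mathrm{SPLIT}\big(\{\mathrm{Up}(I)\cap U:U\in P\},\ \beta_d,\ q^2+1,\ \eta'\big),$$

omitting empty units. The scale is valid by Lemma 3. Set

$$G(P,I)=\bigcup_{(P',I')}\Big[G(P',I')+\sum_B E_d\big(B|(P\setminus P')\big)+V\Big].\tag{6}$$

Here $B$ runs over the blocks of $W(I')$, and $V$ is $H(P,I)$ if $I'=I^-$ and the origin otherwise. The window is $[0,4\beta_d]$ for the operands $E_d$ and $H$, and $[o,o+4\beta_d]$ for everything else.

Finally, $G_{ija}=G(\mathcal U,[0,\beta))$.

Subcalls are shared within a trial. Each $H(P,I)$ is computed once per slot $i$ and serves all $j$ and $a$. Each $E_d$ is computed once per block and group.

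### D. Correctness and Complexity

Call the passage from one call of FOCUS to the next nested one a *long step* if it goes through ALL, and a *short step* otherwise. A short step divides the scale by at least $K$, and a long step by at least $C/q\ge\sqrt C$. The scale of FOCUS lies in $(2^{-2L},1]$. Hence

$$\text{a chain of calls has at most }2L^{2/3}\text{ short and }4L^{1/3}\text{ long steps.}\tag{7}$$

In particular, the recursion has depth at most $L$.

By Lemma 4, all vertices of the top profile are plots of antichains, and its mesh is at most $\varepsilon$. By Lemma 5, it covers a fixed antichain of cost at most 1 within $\sigma$, except with probability $2^{-8L}$. By Lemma 6, it is computed in time (2).

*Proof of the Theorem:* If the top profile covers $X$ within $\sigma$, the right endpoint of the covering edge has saving at least $s(X)$ and cost at most $c(X)+2\varepsilon$. For $k=0,\dots,\lceil1/\varepsilon\rceil$, apply this to an antichain of greatest saving among those of cost at most $\min(k\varepsilon,1)$. For each $k$, list the vertex of greatest saving with cost at most $(k+2)\varepsilon$.

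Undo the scaling. By a union bound, except with probability $2^{-6L}$, every $X$ with $c(X)\le D$ has a listed $X'$ with

$$s(X')\ge s(X),\qquad c(X')\le c(X)+3\varepsilon D.\tag{8}$$

From here on we run the algorithm with $\varepsilon/6$ in place of $\varepsilon$.

For a), let $s^*=u_1(T)-R$ and $c^*=\hat D_T(R)-u_2(T)$. If $s^*\le0$, return $T$. Otherwise we use a standard bottleneck estimate (cf. [18]). Let $X_\theta$ be the set of highest nodes of cost at most $\theta$. By (3), it has the greatest saving among antichains of such nodes. Binary search finds the least node cost $\theta$ with $s(X_\theta)\ge s^*$, and then

$$\theta\le c^*\le c(X_\theta)\le N\theta.$$

If $\theta=0$, return $X_\theta$. Otherwise run the algorithm for $D=2^k\theta$, $0\le k\le\lceil\log_2N\rceil$. Return the cheapest antichain of saving at least $s^*$ among $X_\theta$ and the lists. One run has $c^*\le D\le2c^*$, and (8) for that run gives (1).

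For b), use $D=2^ku_2(T)$, $0\le k\le\lceil\Gamma\rceil$, and join the lists. For each $R$, the least of these values with $D\ge c^*$ satisfies $D\le2\hat D_T(R)$. Thus (8) for that run gives the claim. Since $c^*$ is zero or lies in $[\theta,N\theta]$ for a node cost $\theta$, at most $1+N(2+\log_2N)\le2^{3L}$ runs are needed as $R$ varies. A union bound over these gives the probability. Recovery of the subtrees is described in Section VI. ∎

## V. APPLICATIONS

### A. Tree-Structured Vector Quantization

Let $u_1$ be the expected length or the leaf entropy, and let $u_2$ be the expected distortion with centroids as codewords. These are monotonic affine functionals [1]. The theorem gives a single pruned quantizer that respects the rate and, with high probability, is within $10\log_{10}(1+\varepsilon)<4.35\varepsilon$ dB of the best such quantizer. If the full tree has positive distortion, part b) does this at all rates. The extra factor $\Gamma$ grows linearly with the gain of the full tree over its root, measured in decibels.

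### B. Decision Trees

Let $u_1$ be the expected cost of the tests performed and $u_2$ the number of training errors. Suppose an integer $e\ge1$ is known such that the best subtree within the budget makes at most $e$ more errors than $T$. With $\varepsilon=1/(e+1)$, inequality (1) and integrality force $u_2(S)=\hat D_T(R)$. An exactly optimal subtree is therefore found, with high probability, in time $(N+e^2)^{1+o(1)}$, for arbitrary nonnegative test costs. The dynamic program of [6] takes time $O(Ne)$.

### C. Tree-Sparse Approximation

Suppose the nodes of a tree carry nonnegative weights, such as squared wavelet coefficients. We wish to keep a rooted subtree of at most $k$ nodes and minimize the weight left out. Attach a dummy leaf to every node, and give each original node a rate increment of 1 and a distortion increment of minus its weight. Then a) gives a randomized $(1+\varepsilon)$-approximation in time (2). This improves the $\tilde O(N/\varepsilon)$ bound of [8] by a polynomial factor whenever $\varepsilon=N^{-\alpha}$ with fixed $0<\alpha<1$.

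## VI. IMPLEMENTATION ISSUES

Antichains are not stored explicitly. A vertex of a BFOS arc stores a slope at which it is the unique optimal point, and the linear-time MINCOST recursion of [1] recovers it. A vertex of a sum stores pointers to its two summands, with summands from empty forests omitted. Sums of many BFOS arcs are formed by balanced pairwise merging. The terms of any sum are built on disjoint sets of nodes, so following the pointers and running MINCOST takes time $O(N)$ in all.

Integer parts are needed only for numbers of size $2^{O(L)}$ and can be found by binary search. Savings are never rounded, so the rate constraint holds for every outcome of the random choices.

The parameters were chosen to simplify the proof, and the resulting constants are very large. The result is asymptotic, and no claim of practical speed is made.

## VII. CONCLUSIONS

Under the hypotheses of the generalized BFOS algorithm, and for nonnegative distortion, a single subtree within a factor $1+\varepsilon$ of the operational distortion-rate function can be found at any feasible rate in randomized time $(N+\varepsilon^{-2})^{1+o(1)}$. We leave open whether the randomization can be removed, the subpolynomial factor made polylogarithmic, or the exponent 2 lowered. The proof approximates the quantity that pruning increases. It does not treat the opposite problem of approximating the rate under an exact distortion constraint.

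## APPENDIX

The following lemmas are used in Section IV.

**Lemma 1:** *Let a profile have mesh at most $\mu$ and no vertex of cost below $o$. Its reduction to $[o,o+r]$ has at most $r/\sigma+1$ arcs, each of width at most $\mu+\sigma$ and with $O(1+(\mu+\sigma)/\tau)$ vertices. If the profile covers $X$ within $e$, and $c(X)+e\le o+r$, then the reduction covers $X$ within $e+\tau$.*

*Proof:* The endpoints of the edges grouped together lie in a cost interval of length $\mu+\sigma$. This gives the bounds on size. The edge containing the covering point has its left endpoint in the window, so it is kept. The hull of its group dominates that point, and thinning adds at most $\tau$ to the cost. ∎

**Lemma 2:** *In FOCUS, each unit has at most $13K$ cells, each of mass at most $\beta$. Define the footprint of a node in a twig to be its slot. Then the footprint of a node contains those of its descendants. Two large nodes of one unit, neither descending from the other, have disjoint footprints.*

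*Proof:* The large nodes of a unit with no large child form an antichain, so there are fewer than $K$ of them. First ignore the condition on $\lfloor c/\beta\rfloor$. The large nodes then fall into fewer than $2K$ paths, each ending at a node with no large child or with at least two.

Let $x_p$ be the cost of the top of path $p$ minus the cost of its bottom. By (3), the bottom costs at least as much as the tops of the paths directly below it. Telescoping gives $\sum_px_p\le b$. Path $p$ is cut into at most $x_p/\beta+2$ runs, so there are at most $5K$ runs.

The twigs hanging from $z_l$, $l<k$, have mass at most $c(z_l)-c(z_{l+1})$. Thus a run cell has mass at most $c(z_1)-c(z_k)<\beta$.

In a packing, two consecutive cells have total mass above $\beta$. A packing of mass $M$ therefore uses at most $2M/\beta+1$ cells. There are at most $5K+1$ packings, of total mass at most $b$. The number of cells is at most $5K+2K+(5K+1)\le13K$.

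The statements on footprints follow from the preorder listing, because a run can have child runs only at its last node. ∎

**Lemma 3:** *For each unit $U$, the mass of $\mathrm{In}(I)\cap U$ is at most the length of $I$. If $z\in U$ is large, with footprint $[i,j]$ and key in $I$, then*

*a) every twig below $z$ lies in $W(I)$;*

*b) every twig of $U$ in $W(I)\setminus\mathrm{In}(I)$ lies below $z$.*

*Proof:* The twigs hanging from $z_l$ have mass at most $\kappa(z_l)-\kappa(z_{l+1})$. Keys are nonincreasing down a run, so summing over the spans contained in $I$ gives the first claim.

All twigs below $z$ lie in $W([0,\beta))$. A twig of $U$ removed on the way to $W(I)$ belongs to $\mathrm{Up}(I')$ for some $I'$ with $I\subseteq(I')^-$. It hangs from a node $z_l$ of the run of $z$ with $\kappa(z_l)\in(I')^+$. Hence $z_l$ is strictly above $z$, and the twig is not below $z$. This proves a).

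The part of the first block in $U$ consists of its cells in slots $i+1,\dots,j$. These lie below the last node of the run. A twig of $U$ in $\mathrm{Dn}(I')$, where $I\subseteq(I')^+$, hangs from a node $z_l$ with $\kappa(z_{l+1})\in(I')^-$. Hence $z_{l+1}$ is strictly below $z$, and $z_l$ is $z$ or a descendant of $z$. This proves b). ∎

**Lemma 4:** *For every outcome of the random choices, each vertex computed by a call is the plot of an antichain in its family. Every profile has mesh at most $C^3\sigma=\varepsilon$.*

*Proof:* Apart from BFOS arcs, only sums create vertices. In SPLIT the terms come from disjoint forests. In (4) they use nodes with disjoint footprints, and Lemma 2 applies.

For (5) and (6), a state and its child satisfy

$$W(I)|P=\big(W(I')|P'\big)\ \sqcup\ \big(W(I')|(P\setminus P')\big)\ \sqcup\ F,\tag{9}$$

where $F=\mathrm{Up}(I)|P$ if $I'=I^-$, and $F$ is empty otherwise. By Lemma 3a), all twigs below a candidate of the child lie in the first set on the right. Adding antichains from the other sets therefore leaves an antichain.

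The arcs returned by SPLIT for $b\le\sigma$ have mesh at most $\sigma$. An arc $G(P,I)$ of depth $h$ has its costs between $c(z_f)$ and $c(z_e)$, hence in $[o,o+\sigma]$. The steps (5) together add at most

$$\sum_{d\ge g}2(g+2)m_d\le4(h+2)\sigma/K\le\sigma$$

to any cost. So all arcs of depth at least $g$ have width at most $2\sigma$.

Elsewhere only reductions increase the mesh, each by at most $\sigma$. Within one call, a chain of dependent operations contains $O(w+J+Q+h^2)\le C^2$ reductions. The recursion has depth at most $L$, so the mesh is at most $(LC^2+2)\sigma\le C^3\sigma$. ∎

**Lemma 5:** *Let $p=2C\,2^{-q}$. A call whose recursion always has at most $k$ levels covers a fixed admissible $X$ within its tolerance, except with probability at most $k|X|p$. For the top call this probability is at most $2^{-8L}$.*

*Proof:* SPLIT with $b\le\sigma$ never fails. For each other call we give an event, depending only on its own random choices, that fails with probability at most $p$ and is certain if $X$ is empty. On this event, disjoint parts of $X$ are admissible for certain subcalls, and $X$ is covered if those parts are. The bound follows by induction on $k$. For the top call, $LNp\le2^{-8L}$.

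We use the following Chernoff bound. A sum of independent variables in $[0,1]$ with mean at most 1 exceeds $q$ with probability at most $2^{-q}$.

*The procedure SPLIT.* Let $x_U=\min\{1,C\,c(X\cap U)/b\}$. The load of a class has mean at most 1. So all classes have load at most $q$, except with probability $w2^{-q}$.

Consider a trial for such a class, and suppose the part of $X$ in some color is not focused. Let $y$ be the sum of the $x_U$ in that color. Even after the costliest unit is omitted, the remaining cost exceeds $b/C$. Hence $y-x_U\ge1$ for every $U$ of that color, and the sum of $x_Ux_{U'}$ over its unordered pairs is

$$\tfrac12\sum_Ux_U(y-x_U)\ge\tfrac12.$$

The expected sum of $x_Ux_{U'}$ over all equally colored pairs in the class is at most $q^2/(2J)=1/4$. By Markov's inequality, all colors are focused with probability at least $1/2$. Thus every class has such a trial, except with total probability $2w2^{-q}\le p$.

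Choose one such trial per class. These use at most $wJ$ subcalls, with total error at most $\eta/2$. They use $O(wJ)\le C^2/2$ reductions, with total error at most $\eta/2$. Lemma 1 applies to each reduction because $c(X)+\eta\le wb+\sigma$.

*The procedure FOCUS.* Let $Y=X\setminus U^*$, so that $c(Y)\le b/C<\beta$. All large nodes of $X$ lie in $U^*$. There are fewer than $K$ of them, and their footprints are disjoint.

For $U\ne U^*$, let $y_{Uj}$ be $C/\beta$ times the cost of the part of $Y$ in the cell of $U$ in slot $j$. Put

$$\Lambda_j=\sum_{U\ne U^*}\min(1,y_{Uj}).$$

The terms are independent. Each cell falls in slot $j$ with probability at most $1/Q$, so

$$\mathbb E\Lambda_j\le \frac{C\,c(Y)}{Q\beta}\le\frac KQ<1.$$

Except with probability $2Q\,2^{-q}$, we have $\Lambda_j\le q$ for all $j$. Fix offsets for which this holds. The part of $X$ in the twigs of slot $j$ then has load at most $q+1$, and is admissible for $Z_j$.

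Now let $z\in X$ be large, of type $(i,j,a)$. In a given trial, let $(P_d,I_d)$ be the state of depth $d$ of which $z$ is a candidate. Call the trial *good for $z$* if

- the part of $Y$ in $P_d$ costs at most $m_d$, for every $d<h$;
- the part of $Y$ in the family defining $H(P_d,I_d)$ has load at most $q^2$, for every $d<g$.

A unit other than $U^*$ lies in $P_d$ with probability at most $2^{-d}$. The expected cost in the first condition is therefore at most $m_d/q$. The expected load in the second is at most

$$\sum_{U\ne U^*}2^{-d}\min(1,2^dy_{Ui})\le\Lambda_i\le q.$$

By Markov's inequality, a trial is not good with probability at most $2h/q<1/2$. Hence every large node of $X$ has a good trial, except with total probability $(2Q+K)2^{-q}\le p$.

In a good trial for $z$, put

$$X_{z,d}=\{z\}\cup\big(X\cap (W(I_d)|P_d)\big).$$

By Lemma 3b), the nodes of $X_{z,d}\setminus\{z\}$ in $U^*$ lie in $\mathrm{In}(I_d)$. In particular, $G(P_h,I_h)$ covers $X_{z,h}$ within 0.

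By (9), $X_{z,d}$ is the disjoint union of $X_{z,d+1}$, parts in the blocks restricted to $P_d\setminus P_{d+1}$, and possibly a part in $\mathrm{Up}(I_d)|P_d$. The parts in the blocks belong to $Y$ and cost at most $m_d$, so they are admissible for $E_d$. The last part has load at most $q^2+1$, so it is admissible for $H(P_d,I_d)$. Thus (5) and (6) carry the covering from $X_{z,h}$ up to $X_{z,0}$.

The sets $X_{z,0}$, together with the parts of $X$ in slots outside their footprints, partition $X$. The recursion (4) combines their coverings.

It remains to check the errors and windows. At most $2Q+Kh+Kh(h+2)\le2q^2K$ subcalls are used, with total error at most $2q^2K\eta'=\eta/2$. There are $O(Kh^2)\le C^2/2$ reductions and thinnings, with total error at most $\eta/2$.

For $d<g$, the node $z$ costs less than $o+\beta_d$. The other nodes of $X_{z,d}$ cost at most $\beta_d+m_d\le2\beta_d$, and $\eta\le\sigma<\beta_d$. So the windows in (6) satisfy Lemma 1. The window in (4) does too, since $c(X)+\eta\le3b$. ∎

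**Lemma 6:** *The top call takes time $(N+\varepsilon^{-2})\,2^{O(L^{2/3}\log L)}$.*

*Proof:* Give a call with scale $b$, tolerance $\eta$, and $n$ nodes the potential

$$\Phi=\frac{b^2}{\sigma\eta}+n.$$

We show that each call does $C^{O(1)}\Phi$ work outside its subcalls, and then sum the potentials. All lists have length $2^{O(L)}$, so sorting and searching contribute factors $O(L)$, which are absorbed. The first reduction or thinning of a returned profile is charged to the call that produced it.

*Work within a call.* By Lemmas 1 and 4, a reduced arc has $O(C^5\sigma/\eta)$ vertices. Summing two profiles with windows of length at most $r$, where $r\ge\sigma$, and reducing the result therefore takes time

$$C^{O(1)}(r/\sigma)^2(\sigma/\eta)=C^{O(1)}r^2/(\sigma\eta).\tag{10}$$

A union takes time proportional to the total size of its operands. This settles (4) and SPLIT with $b>\sigma$, since both use $C^{O(1)}$ operations with $r\le2Cb$. SPLIT with $b\le\sigma$ takes time $nL^{O(1)}$.

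In FOCUS there are $K^{O(1)}$ types and trials. For a given trial and depth, a twig belongs to $O(Q^2+h)$ blocks and to at most one set $\mathrm{Up}(I)$. So the inputs of all subcalls have total size $K^{O(1)}n$, and can be formed by listing these memberships.

At depth $d<g$ there are at most $K^{O(1)}4^d$ states. Each performs $O(h)$ operations with $r=4\beta_d$. As $4^d\beta_d^2=\beta^2$, their total work is $C^{O(1)}\Phi$ by (10).

At depth $d\ge g$ a trial has at most $K^{O(1)}2^{g+d}$ states. It also has at most $n$, because each large node is a candidate of just one. The arcs $E_d$ used at this depth, counted with multiplicity, therefore have

$$O(h)\big(n+K^{O(1)}2^{g+d}m_d/\tau\big)\le C^{O(1)}\Phi$$

vertices. Here we used $2^g\le b/\sigma$ and $2^dm_d\le b$. The arcs of depth $h$ are built on disjoint sets of nodes and have $O(n)$ vertices per trial. The number of vertices is subadditive under sums of arcs and under hulls, and each state has at most one parent. Hence the work in (5) is also $C^{O(1)}\Phi$.

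*Sum of the potentials.* Consider a call of FOCUS. For its subcalls $Z_j$ and $H(P,I)$, the first terms of the potentials total at most

$$\frac{2Q\beta^2+2Qq\sum_{d<g}4^d\beta_d^2}{\sigma\eta'}\le L^{O(1)}\frac{b^2}{\sigma\eta}.$$

The factor $K$ in $Q$ and the factor $K$ in $1/\eta'$ cancel the factor $K^{-2}$ in $\beta^2$. The sizes of these subcalls total at most $(1+qh)n$.

At depth $d<g$ there are at most $K^{O(1)}4^d$ subcalls through ALL, each of scale $m_d$. The same bound holds for $d\ge g$, where there are fewer ranges. The first terms of their potentials total at most $K^{O(1)}b^2/(C^2\sigma\eta)$, and their sizes at most $K^{O(1)}n$.

Passing from a call of SPLIT to its calls of FOCUS multiplies the total of the first terms by at most $(wqJ)(2wJ)=w^2L^{O(1)}$, and the total size by $q$. We have $w\le q^2+1$ in a short step and $w=C$ in a long step. Therefore the calls of FOCUS one short step below a given one have total potential at most $L^{O(1)}\Phi$. Those one long step below have total potential at most $K^{O(1)}\Phi$.

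By (7), there are $2^{O(L^{2/3})}$ sequences of short and long steps. Each multiplies the potential by at most

$$L^{O(L^{2/3})}K^{O(L^{1/3})}=2^{O(L^{2/3}\log L)}.$$

The top call and the calls of FOCUS directly below it have total potential $C^{O(1)}(N+\varepsilon^{-2})$. Every other call of SPLIT was counted with its parent above. Since $C^{O(1)}=2^{O(L^{2/3})}$, the lemma follows. ∎
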